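# Doubly Exponentially Small Time Steps for Quadratic Lyapunov Functions of Linear Complementarity Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-stepping turns a Linear Complementarity System (LCS) into a Discrete-Time Linear Complementarity System (DLCS). Raghunathan and Linderoth showed that, when the complementarity matrix is a P-matrix, a common or extended quadratic Lyapunov function of the LCS yields one for the DLCS once the time step is small enough. We determine, nearly sharply, how small the step may have to be. For every fixed parameter $\theta<1$ of the scheme, we construct systems with $n$ variables, identity complementarity matrix, and rational data of polynomial length that have a common quadratic Lyapunov function. Their discretizations have neither kind of function for any step between $2^{-2^{\Omega(n^2)}}$ and $2^{-\mathrm{poly}(n)}$, although they are exponentially stable throughout this range. Conversely, for P-matrix systems with data of polynomial length, every step below $2^{-2^{O(n^2\log n)}}$ preserves the existence of either kind of function. We also construct a DLCS of polynomial length that has common quadratic Lyapunov functions, but for which every rational one needs $2^{\Omega(n^2)}$ bits.

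## 1 Introduction

A Linear Complementarity System (LCS) couples a linear differential equation to a complementarity condition:

$$\dot x=\tilde Ax+\tilde C\lambda,\qquad 0\le\lambda\perp\tilde Dx+\tilde F\lambda\ge0, \tag{1}$$

where $x\in\mathbb R^{n_x}$ and $\lambda\in\mathbb R^{n_c}$. For a time step $h>0$ and a parameter $\theta\in[0,1]$, the scheme of Pang and Stewart [8] is

$$\begin{aligned}&x_{k+1}=x_k+h\big(\tilde A((1-\theta)x_k+\theta x_{k+1})+\tilde C\lambda_{k+1}\big),\\ &0\le\lambda_{k+1}\perp\tilde Dx_{k+1}+\tilde F\lambda_{k+1}\ge0.\end{aligned} \tag{2}$$

Solving the first equation for $x_{k+1}$ gives a Discrete-Time Linear Complementarity System (DLCS),

$$x_{k+1}=Ax_k+C\lambda_{k+1},\qquad 0\le\lambda_{k+1}\perp Dx_k+F\lambda_{k+1}\ge0, \tag{3}$$

in which $F=\tilde F+h\tilde D(I-\theta h\tilde A)^{-1}\tilde C$.

Çamlıbel, Pang and Shen [4] certify stability of (1) by a quadratic form in $(x,\lambda)$, called an Extended Quadratic Lyapunov Function (EQLF). A form in $x$ alone is a Common Quadratic Lyapunov Function (CQLF). Raghunathan and Linderoth [11] develop both certificates for (3) and compute them with a cutting plane algorithm. They also show that, if $\tilde F$ is a P-matrix, each certificate passes from (1) to (3) for all sufficiently small $h$. They do not bound this threshold in terms of the size of the data. For a linear system, solving the Lyapunov equation shows that the threshold is at worst singly exponentially small.

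Several authors have studied related questions. Greenhalgh, Acary and Brogliato [7] examine when $\theta$-methods preserve the dissipativity of an LCS. Protasov and Jungers [10] estimate the Euler step needed to analyze switched linear systems with real spectra. Ahmadi and Jungers [1] show that stable switched systems can require Lyapunov functions of arbitrarily high degree or with arbitrarily many pieces. We are not aware of a doubly exponential bound on the time step for systems that already have a quadratic certificate.

Our source of doubly exponential numbers is Khachiyan's repeated-squaring example in semidefinite programming, discussed by Pataki and Touzov [9]. That example performs $O(n)$ squarings with matrices of order $n$. We fit $\Omega(n^2)$ squarings into the Lyapunov inequality of one matrix on one polyhedral cone with $O(n)$ facets. The use of a single cone lets us treat the EQLF, which is an ordinary quadratic form on that cone. We also use nonnegative quadratic forms to enforce discrete choices, as in Burer's copositive formulations [3].

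The paper has three parts.

First, in §3 we construct a matrix with small entries that is not completely positive over a polyhedral cone, but is within $2^{-2^{\Omega(n^2)}}$ of a matrix that is.

Second, in §4 we build from it a passive LCS with a CQLF. Its explicit Euler discretization has a CQLF only if $h\le2^{-2^{\Omega(n^2)}}$. Another realization of the same vector field loses the EQLF as well, at equally small steps, for every fixed $\theta<1$. The value $\theta=1$ must be excluded, since it preserves every CQLF. We also bound the tolerance that the algorithm of [11] may need.

Third, in §5 we prove a sufficient bound on $h$ for every rational LCS with a P-matrix. For data of length polynomial in $n=n_x+n_c$ and fixed $\theta<1$, the worst threshold $h^*$ for either certificate therefore satisfies

$$\Omega(n^2)\le\log\log(1/h^*)\le O(n^2\log n).$$

*Notation.* Unmarked norms are Euclidean or spectral. We identify quadratic forms with symmetric matrices and write $Q\bullet X=\operatorname{tr}(QX)$. The all-ones vector is $\mathbf 1$. Our examples depend on an integer $m\ge4$, and we set

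$$M=m(m-1),\qquad \eta=4\cdot2^{-2^M}.$$

A rational number or matrix is *short* if its encoding length is bounded by a fixed polynomial in $m$. The nonzero singular values of a short matrix lie between $2^{-\mathrm{poly}(m)}$ and $2^{\mathrm{poly}(m)}$.

## 2 Background

### 2.1 Time-Stepping

We assume throughout that $\tilde F$ is a P-matrix, meaning that its principal minors are positive. Every matrix with positive definite symmetric part is a P-matrix. The complementarity condition in (1) then has a unique solution $\lambda(x)$, which is piecewise linear and Lipschitz [6]. We write $f(x)=\tilde Ax+\tilde C\lambda(x)$.

The scheme has a simple form backward in time.

**Lemma 1.** *Suppose $I-\theta h\tilde A$ and $I+(1-\theta)h\tilde A$ are invertible. Then (2) holds if and only if $\lambda_{k+1}=\lambda(x_{k+1})$ and $x_k=\Psi(x_{k+1})$, where*

$$\Psi(y)=y-h\big(I+(1-\theta)h\tilde A\big)^{-1}f(y).$$

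*If $h\|\tilde A\|\le1/2$, then $\|\Psi(y)-y+hf(y)\|\le2h^2\|\tilde A\|\,\|f(y)\|$.*

*Proof.* The second line of (2) says that $\lambda_{k+1}=\lambda(x_{k+1})$. The first line then becomes $(I+(1-\theta)h\tilde A)(x_{k+1}-x_k)=hf(x_{k+1})$. The estimate follows from the Neumann series. ∎

### 2.2 Quadratic Lyapunov Functions

An *EQLF of the LCS* is a function $W(x)=(x,\lambda(x))^TP(x,\lambda(x))$ such that, for some $\gamma>0$ and all $x$,

$$W(x)\ge\gamma\|x\|^2,\qquad W'(x;f(x))\le-\gamma\|x\|^2. \tag{4}$$

Here $W'$ is the directional derivative. If $W$ is a quadratic form in $x$ alone, it is a *CQLF*.

Call a step of (3) nonzero if $(x_k,\lambda_{k+1})\ne0$. A *CQLF of the DLCS* is a positive definite form in $x_k$ that strictly decreases on every nonzero step. An *EQLF of the DLCS* is a quadratic form $\hat V$ such that

$$\hat V(x_k,\lambda_{k+1})>0,\qquad \hat V(x_{k+1},\lambda_{k+2})<\hat V(x_k,\lambda_{k+1})$$

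for every nonzero step and every step following it. These are the conditions for exponential stability in [11, §3]. When $F$ is a P-matrix, a CQLF is also an EQLF.

For $\theta=1$ we have $\Psi(y)=y-hf(y)$. Any CQLF of the LCS then satisfies

$$\Psi(y)^TP\Psi(y)\ge y^TPy-2h\,y^TPf(y)>y^TPy\qquad(y\ne0).$$

This is the familiar fact that implicit Euler preserves a CQLF for every $h$.

### 2.3 Copositivity and Complete Positivity

Let $K$ be a closed cone. A form is *$K$-copositive* if it is nonnegative on $K$, and *strictly* so if it is positive on $K\setminus\{0\}$. We write $\mathrm{CP}(K)$ for the set of finite sums of matrices $xx^T$ with $x\in K$. When no cone is named, $K$ is the nonnegative orthant.

**Lemma 2.** *Let $\varphi$ and $\psi\ge0$ be continuous on a compact set, with $\varphi>0$ wherever $\psi=0$. Then $\varphi+\beta\psi>0$ for all large $\beta$.*

*Proof.* If the compact set $\{\varphi\le0\}$ is nonempty, then $\psi$ has a positive minimum on it. ∎

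The next two results are used only in §5.

**Lemma 3** (Cottle, Habetler and Lemke [5]). *A symmetric matrix whose proper principal submatrices are copositive fails to be copositive if and only if its determinant is negative and its adjugate is entrywise nonnegative.*

By induction, the signs of the minors of a symmetric matrix determine whether it is copositive.

**Lemma 4** (Basu, Pollack and Roy [2]). *Consider $s$ integer polynomials in $\nu$ variables, of degree at most $d$ with $d\geq 2$, whose coefficients have at most $\tau$ bits. Every nonempty set obtained by prescribing their signs contains a point of norm at most $2^{(\tau+\log s)d^{O(\nu)}}$.*

## 3 A Nearly Completely Positive Matrix

The cone in this section has $m$ blocks and $m$ labels. One squaring takes place at almost every pair of a block and a label, which gives $M$ squarings in dimension $4m$.

### 3.1 The Cone

Write $x=(z_1,\dots,z_m,u_1,\dots,u_m)$ with blocks $z_i\in\mathbb R^3$ and scalars $u_j$. For a polynomial $\pi(s)=\pi_0+\pi_1s+\pi_2s^2$, define the linear form $\langle\pi\rangle_i=(\pi_0,\pi_1,\pi_2)\,z_i$. Define also the linear form

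$$u_0=\sum_{i=1}^m\langle s^2\rangle_i-\sum_{j=1}^mu_j.$$

Let $K_0\subset\mathbb R^{4m}$ be given by the following conditions for $1\le i\le m$:

$$z_i\in\operatorname{cone}\{(1,s,s^2):s=0,\pm1,\pm2\},\qquad u_0,\dots,u_m\ge0, \tag{5a}$$

$$\langle(s+1)(s-2)\rangle_i\le u_{i-1}+u_i, \tag{5b}$$

$$\langle(s-1)(s+2)\rangle_i\le\sum_{0\le j\le m,\ j\ne i}u_j. \tag{5c}$$

Each $z_i$ lies in a cone over a pentagon. Thus $K_0=\{x:H_0x\ge0\}$ for an integer matrix $H_0$ with $8m+1$ rows and bounded entries. The linear form $\rho=\sum_i\langle1\rangle_i$ is positive on $K_0\setminus\{0\}$, so $H_0$ has full column rank.

Let $i^-$ be the cyclic predecessor of $i$ in $\{1,\dots,m\}$. Let $v_i(s)$ be the vector with $z_i=(1,s,s^2)$ and all other coordinates zero. Let $e_j$ be the unit vector of the coordinate $u_j$ for $j\ge1$, and put $e_0=0$. For $0\le j\le m$, define

$$g_{ij}(s)=v_i(s)+s^2e_j,\qquad p_{ij}(\tau)=v_i(0)+\tau g_{i^-j}(2).$$

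For $s\in\{0,\pm1,\pm2\}$ and $\tau>0$, substitution in (5) shows the following.

- The vector $g_{ij}(s)$ lies outside $K_0$ in exactly two cases: $s=-2$ with $j\notin\{i-1,i\}$, and $s=2$ with $j=i$.
- The vector $p_{ij}(\tau)$ lies in $K_0$ if and only if $j\ne i^-$.

Call $(i,j)$ a *link* if $1\le i,j\le m$ and $j\ne i^-$. There are $M$ links. We order them by increasing $j$, and for fixed $j$ in the order $i=j,\,j^-,\,(j^-)^-,\dots$. The first link is $(1,1)$. A link $(i,j)$ is followed by $(i^-,j)$ unless it is the last with label $j$. In that case, for $j<m$, we have $i^-=j+1$ and the next link is $(j+1,j+1)$. The final link has $(i^-,j)=(1,m)$.

Let $\mathcal R\subset K_0$ consist of the vectors

$$\begin{aligned}&g_{ij}(1),\ g_{ij}(-1)&&(1\le i\le m,\ 0\le j\le m),\\ &v_i(0),\ v_i(2),\ v_i(0)+v_{i^-}(2)&&(1\le i\le m),\\ &g_{j,j-1}(-2),\ g_{jj}(-2)&&(2\le j\le m).\end{aligned}$$

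Put $E_{ij}=v_i(0)e_j^T+e_jv_i(0)^T$, which has norm one for $j\ge1$. Our matrix is

$$X_0=\tfrac23E_{11}+4m^2\sum_{r\in\mathcal R}rr^T. \tag{6}$$

### 3.2 An Approximate Factorization

**Lemma 5.** *There is $\hat X_0\in\mathrm{CP}(K_0)$ with $\|\hat X_0-X_0\|\le\eta/3$. Moreover, $X_0\succeq I/3$.*

*Proof.* Say that a matrix has *weight at most $w$* if it equals $\sum_{r\in\mathcal R}c_rrr^T$ with $\sum_r|c_r|\le w$. Define

$$N_{ij}(s)=v_i(s)e_j^T+e_jv_i(s)^T+s^2e_je_j^T.$$

Then $N_{ij}(0)=E_{ij}$ and

$$g_{ij}(s)g_{ij}(s)^T-v_i(s)v_i(s)^T=s^2N_{ij}(s). \tag{7}$$

In particular, $N_{ij}(\pm1)$ has weight at most 2. Since $N_{ij}$ is quadratic in $s$, interpolation gives

$$N_{ij}(\pm2)+3E_{ij}=3N_{ij}(\pm1)+N_{ij}(\mp1), \tag{8}$$

and this matrix has weight at most 8.

Let $0<\tau\le1/6$. With $a=v_i(0)$ and $b=v_{i^-}(2)$, we have

$$p_{i0}(\tau)p_{i0}(\tau)^T=(1-\tau)aa^T+\tau(a+b)(a+b)^T+(\tau^2-\tau)bb^T,$$

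which has weight at most 2. Also,

$$p_{ij}(\tau)p_{ij}(\tau)^T=p_{i0}(\tau)p_{i0}(\tau)^T+4\tau E_{ij}+4\tau^2N_{i^-j}(2).$$

By (8), the matrix

$$p_{ij}(\tau)p_{ij}(\tau)^T-4\tau E_{ij}+12\tau^2E_{i^-j} \tag{9}$$

therefore has weight at most $2+32\tau^2\le3$.

Next let $2\le j\le m$. By (7), the matrix $4N_{jj}(-2)-4N_{j,j-1}(-2)$ has weight at most 2. By (8), $E_{jj}-E_{j,j-1}$ then has weight at most $66/12<6$.

Set $\tau_l=2^{-2^{l-1}}/3$, so that $\tau_1=1/6$ and $12\tau_l^2=4\tau_{l+1}$. If $(i,j)$ is the $l$th link, put $p_l=p_{ij}(\tau_l)\in K_0$. Sum (9) over the links. The terms $E_{ij}$ telescope within each label. Each of the $m-1$ changes of label leaves a term $4\tau_l(E_{jj}-E_{j,j-1})$ with $l\ge2$, which has weight at most 2. Hence

$$\sum_{l=1}^Mp_lp_l^T=\tfrac23E_{11}-\tfrac\eta3E_{1m}+\sum_rc_rrr^T,\qquad \sum_r|c_r|\le3M+2(m-1)\le3m^2.$$

It follows that

$$\hat X_0:=X_0-\tfrac\eta3E_{1m}=\sum_lp_lp_l^T+\sum_r(4m^2-c_r)rr^T\in\mathrm{CP}(K_0).$$

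Each coordinate unit vector is a combination of the vectors $v_i(0)$, $v_i(\pm1)$ and $g_{1j}(1)$, with squared coefficients summing to at most 2. By Cauchy–Schwarz, $\|x\|^2\le8m\sum_r(r^Tx)^2$ for all $x$. Thus $\hat X_0\succeq(m/8)I\succeq I/2$, and $X_0\succeq I/3$. ∎

### 3.3 A Separating Form

**Lemma 6.** *There is a strictly $K_0$-copositive form $Q_0$ with $Q_0\bullet X_0<0$.*

*Proof.* Consider the quadratic form

$$\begin{aligned}\psi={}&\sum_i\big(\langle1\rangle_i\langle s^2\rangle_i-\langle s\rangle_i^2\big)+\sum_{0\le j<j'\le m}u_ju_{j'}+\sum_{\{i,i'\}}\langle1\rangle_i\langle1\rangle_{i'}\\&+\sum_i\big(\langle s^2\rangle_i\langle1\rangle_{i^-}+\langle1\rangle_i\langle(s-2)^2\rangle_{i^-}\big).\end{aligned}$$

The third sum runs over pairs of distinct blocks that are not cyclically adjacent. Every summand is nonnegative on $K_0$.

Let $x\in K_0\setminus\{0\}$ be a zero of $\psi$. The first sum forces each block to be a multiple of one generator in (5a), by the equality case of Cauchy–Schwarz. The second allows at most one of $u_0,\dots,u_m$ to be nonzero. The third allows either one nonzero block or two adjacent ones, say $i$ and $i^-$. In the latter case, the fourth forces $s=0$ in block $i$ and $s=2$ in block $i^-$. Hence $x$ is a positive multiple of a vector $g_{ij}(s)$ or $p_{ij}(\tau)$ lying in $K_0$.

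Conversely, $\psi$ vanishes on all these vectors, and so on $\mathcal R$. Moreover,

$$\psi\bullet E_{11}=\psi(v_1(0)+e_1)-\psi(v_1(0))-\psi(e_1)=-1-0+1=0.$$

Thus $\psi\bullet X_0=0$.

Choose $Y_1>0$ and set $Y_{l+1}=Y_l^2$. If $(i,j)$ is the $l$th link, put $y_{ij}=Y_l$ and $y_{i^-j}=Y_{l+1}$. By the ordering of the links, this defines every $y_{ij}$ with $j\ge1$ consistently, and $y_{j,j-1}=y_{jj}$ for $j\ge2$. Put $y_{i0}=0$ and

$$q=\sum_{i,j=1}^my_{ij}\,u_j\langle s^2-1\rangle_i-\frac12\sum_{j=2}^my_{jj}\langle s^2-1\rangle_j\langle s^2-2s\rangle_j.$$

We evaluate $q$ at the zeros of $\psi$ in $K_0$.

- At $g_{ij}(0)$ and $g_{ij}(\pm1)$ the value is 0. At $g_{ij}(2)$ it is $12y_{ij}\ge0$.
- At $g_{ij}(-2)$, where $j\in\{i-1,i\}$, the value is $12(y_{ij}-y_{ii})=0$ for $i\ge2$, and $12y_{1j}\ge0$ for $i=1$.
- At $p_{i0}(\tau)$ the value is 0. At $p_{ij}(\tau)$, for the $l$th link, it is $-4\tau Y_l+12\tau^2Y_l^2\ge-1/3$.

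We have $\rho\ge1$ at all these vectors, so $q+\rho^2$ is positive there. By Lemma 2, applied to the unit vectors of $K_0$, the form $Q_0=q+\rho^2+\beta\psi$ is strictly $K_0$-copositive for large $\beta$.

The list also shows that $q$ vanishes on $\mathcal R$. Since $q\bullet E_{11}=-y_{11}=-Y_1$, we get

$$Q_0\bullet X_0=-\tfrac23Y_1+\rho^2\bullet X_0.$$

This is negative when $Y_1$ is chosen large enough. ∎

These lemmas also give a statement about the usual completely positive cone. The integer matrix $3H_0X_0H_0^T$ has order $8m+1$ and entries polynomial in $m$. It lies within $\|H_0\|^2\eta$ of a completely positive matrix. It is not itself completely positive: its nonnegative factors would lie in the range of $H_0$, which would put $X_0$ in $\mathrm{CP}(K_0)$, contrary to Lemma 6.

## 4 Loss of Lyapunov Functions under Time-Stepping

In this section the state dimension is $n=48m+2$.

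### 4.1 A Passive LCS

Let $J$ be the skew-symmetric $n\times n$ matrix with $[J]_{ij}=\operatorname{sign}(i-j)$. Let $S$ be the signed shift $(x_1,\dots,x_n)\mapsto(-x_n,x_1,\dots,x_{n-1})$. Since $S^n=-I$,

$$J=S+\dots+S^{n-1}=(I+S)(I-S)^{-1},\qquad S=(J+I)^{-1}(J-I).$$

The eigenvalues of $J$ are $\mathrm i\cot((2l+1)\pi/(2n))$ for $0\le l<n$. As $n$ is even, their moduli lie in $[1/n,n]$.

**Lemma 7.** *There is a short integer matrix $H$, with $64m+6$ rows and full column rank $n$, such that $K=\{x:Hx\ge0\}$ has the following properties.*

*(a) $K$ contains a short basis of $\mathbb R^n$.*

*(b) There are finitely many nonzero $\xi_l\in K$, with $\xi_1=(1,0,\dots,0)$, such that $\hat X=\sum_l\xi_l\xi_l^T$ satisfies $\|\hat X-I\|\le\eta$.*

*(c) There is a symmetric $P_0$ with $x^TP_0Jx<0$ for all nonzero $x\in K$.*

*Proof.* We first normalize $X_0$ over the rationals. Symmetric Gaussian elimination gives a short congruence between $X_0$ and a positive diagonal matrix. By Lagrange's theorem, each diagonal entry $\delta$ is a sum of four squares of short rationals. The associated $4\times4$ quaternion matrix $T$ satisfies $TT^T=\delta I_4$. Hence $I_4\otimes X_0=GG^T$ for a short square matrix $G$ of order $16m$. Lemma 5 gives $\|G^{-1}\|^2\le3$. Define

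$$K=\mathbb R_+^{16m+1}\times G^{-1}(K_0\times K_0\times K_0\times K_0)\times\mathbb R_+^{16m+1}.$$

This cone is pointed and is described by $4(8m+1)+32m+2=64m+6$ short inequalities. Call the coordinates of the first and last factors *outer*.

Part (a) holds because $\mathcal R$ spans $\mathbb R^{4m}$. For (b), apply Lemma 5 and take

$$\hat X=I\oplus G^{-1}(I_4\otimes\hat X_0)G^{-T}\oplus I.$$

For (c), we build a symmetric matrix $Q$. In the middle block put $G^T(I_4\otimes Q_0)G$, whose trace is $4\,Q_0\bullet X_0<0$. Put equal positive numbers on the outer diagonal entries so that $\operatorname{tr}Q=0$, and zeros elsewhere.

Let $\sigma_l$ be the sum of the $l$th subdiagonal of $Q$. Every distance $1\le l\le n-1$ occurs between two outer coordinates: within one outer factor if $l\le16m$, and between the two factors otherwise. We can therefore add nonnegative numbers to symmetric pairs of off-diagonal outer entries until $\sigma_1=\dots=\sigma_{n-1}$. The resulting $Q$ is strictly $K$-copositive, and

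$$Q\bullet I=0,\qquad Q\bullet S^l=\sigma_l-\sigma_{n-l}=0\quad(1\le l<n).$$

On symmetric matrices, the adjoint of $P\mapsto J^TP+PJ$ is $X\mapsto JX-XJ$. A matrix in the kernel of the adjoint commutes with $S$. It is then a polynomial in $S$, because $S$ has a cyclic vector. So $Q$ is orthogonal to this kernel, and $J^TP_0+P_0J=-Q$ has a symmetric solution. ∎

Our first system is

$$\dot x=Jx+H^T\lambda,\qquad 0\le\lambda\perp Hx+\lambda\ge0. \tag{10}$$

For the rest of §4, $f$ denotes its vector field. Here $\lambda(x)=\max(-Hx,0)$, which vanishes exactly on $K$. The system is passive with storage function $\|x\|^2/2$, and $x^Tf(x)=-\|\lambda(x)\|^2$.

**Lemma 8.** *The vector field $f$ has a CQLF. For any realization (1) of $f$ with short data and $\tilde F=I$, there is $h_0=2^{-\mathrm{poly}(m)}$ such that, for all $0<h\le h_0$ and $\theta\in[0,1]$, the matrix $F$ is a P-matrix and the DLCS is exponentially stable.*

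*Proof.* For $P=P_0+\beta I$ we have

$$-x^TPf(x)=-x^TP_0f(x)+\beta\|\lambda(x)\|^2.$$

By Lemmas 2 and 7(c), this is positive on the unit sphere for large $\beta$. Increasing $\beta$ also makes $P\succ0$, so $P$ gives a CQLF.

For $h\le2^{-\mathrm{poly}(m)}$ we have $h\|\tilde A\|\le1/2$ and $\|F-I\|<1$, so $F$ is a P-matrix. To prove stability we use a nonquadratic function. Let $\sigma$ be the least singular value of $H$, and put

$$c=J^{-T}H^T\mathbf 1,\qquad b=2\cdot\mathbf 1-Hc.$$

Then $c^Tf(x)=\|Hx\|_1-b^T\lambda(x)$. Choose a short $\varepsilon>0$ with $\varepsilon\|b\|^2\le2\sigma$ and $\varepsilon\|c\|\le1/2$. The convex function $U(x)=\|x\|-\varepsilon c^Tx$ lies between $\|x\|/2$ and $3\|x\|/2$. For $x\ne0$,

$$\nabla U(x)^Tf(x)\le-\frac{\|\lambda(x)\|^2}{\|x\|}+\varepsilon\|b\|\|\lambda(x)\|-\varepsilon\sigma\|x\|\le-\frac{\varepsilon\sigma}2\|x\|.$$

By convexity and Lemma 1,

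$$U(\Psi(y))\ge U(y)+h\Big(\frac{\varepsilon\sigma}2-3h\|\tilde A\|(n+\|H\|^2)\Big)\|y\|.$$

For $h\le2^{-\mathrm{poly}(m)}$ this gives $U(x_k)\ge(1+h\varepsilon\sigma/6)\,U(x_{k+1})$. ∎

### 4.2 Common Quadratic Lyapunov Function

**Theorem 1.** *The passive LCS (10) has a CQLF, and its DLCS has a P-matrix $F$ for all $h>0$ and $\theta\in[0,1]$. If*

$$(1-2\theta)\min(h,1)\ge4n^3\eta,$$

*then the DLCS has no CQLF. In particular, explicit Euler has no CQLF for any $h\ge4n^3\eta$.*

*Proof.* The CQLF comes from Lemma 8. Since $J$ is skew-symmetric, $F=I+hH(I-\theta hJ)^{-1}H^T$ has positive definite symmetric part, and Lemma 1 applies for every $h$.

For $y\in K$ we have $\Psi(y)=By$, where

$$B=(I+(1-\theta)hJ)^{-1}(I-\theta hJ).$$

A CQLF with matrix $P\succ0$ would decrease on each step from $B\xi_l$ to $\xi_l$. Summing over $l$ would give

$$P\bullet(B\hat XB^T-\hat X)>0. \tag{11}$$

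Put $\bar h=\min(h,1)$. The matrix $B$ is normal. An eigenvalue $\mathrm i\omega$ of $J$ gives the eigenvalue

$$\frac{(1-2\theta)h^2\omega^2}{1+(1-\theta)^2h^2\omega^2}\ge\frac{(1-2\theta)\bar h^2}{2n^2}$$

of $I-BB^T$. In particular $\|B\|\le1$, and $\|B-I\|\le\min(nh,2)\le n\bar h$. With $\Delta=\hat X-I$, it follows that $\|B\Delta B^T-\Delta\|\le2n\bar h\eta$. Therefore

$$B\hat XB^T-\hat X\preceq\Big(2n\bar h\eta-\frac{(1-2\theta)\bar h^2}{2n^2}\Big)I\preceq0,$$

which contradicts (11). ∎

### 4.3 Extended Quadratic Lyapunov Function

Two difficulties arise for the EQLF. Its restriction to $K$ need only be copositive. Also, it is given by one quadratic form at both ends of a step only when both ends lie in $K$. We handle both by choosing how $f$ is split into $\tilde Ax$ and $\tilde C\lambda$, two terms that the scheme treats differently when $\theta<1$.

**Theorem 2.** *There is an LCS with short data, $n_x=48m+2$, $n_c=128m+12$ and $\tilde F=I$, and there is $h_0=2^{-\mathrm{poly}(m)}$, such that the following hold.*

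*(i) The LCS has a CQLF.*

*(ii) For $0<h\le h_0$ and $\theta\in[0,1]$, the DLCS has a P-matrix $F$ and is exponentially stable.*

*(iii) For $\eta\le h\le h_0$ and $0\le\theta\le1-2^{-m}$, the DLCS has no EQLF, and hence no CQLF.*

For large $m$, the interval in (iii) is nonempty and any given $\theta<1$ is covered.

*Proof.* Let $a_1,\dots,a_n\in K$ be a short basis, and let $T$ be the matrix with these columns. Choose a short integer $\gamma\ge\|T^{-1}\|$ and put

$$w=\gamma\sum_ia_i,\qquad Y=n\gamma^2\Big(\sum_ia_ia_i^T+\sum_{i<j}(a_i+a_j)(a_i+a_j)^T\Big).$$

The closed unit ball around $w$ lies in $K$. In particular $\|w\|\ge1$. If $P$ is $K$-copositive, polarization bounds each entry of $T^TPT$ in absolute value by $(P\bullet Y)/(n\gamma^2)$. Hence

$$\|P\|\le P\bullet Y\qquad\text{for every $K$-copositive }P. \tag{12}$$

Choose a short integer $\kappa\ge80\cdot2^mn^4\|w\|$ and set $\tilde A=-\kappa YJ^{-1}$. The LCS is

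$$\begin{aligned}&\dot x=\tilde Ax+H^T\lambda^-+(J-\tilde A)(H^TH)^{-1}H^T(\lambda^+-\lambda^-),\\&0\le\lambda^-\perp Hx+\lambda^-\ge0,\qquad 0\le\lambda^+\perp-Hx+\lambda^+\ge0.\end{aligned} \tag{13}$$

Since $\lambda^+-\lambda^-=Hx$, its vector field is $f$. Lemma 8 gives (i) and (ii). Decrease $h_0$, keeping it of the form $2^{-\mathrm{poly}(m)}$, so that

$$2h_0\|\tilde A\|\le1,\qquad 2nh_0\|\tilde A\|^2\le1,\qquad 4nh_0\|w\|\le1.$$

Let $h$ and $\theta$ be as in (iii). For $y\in K$ we have $\Psi(y)=By$, where now $B=I-h(I+(1-\theta)h\tilde A)^{-1}J$. The Neumann series gives

$$\|B-I\|\le2nh,\qquad B=I-hJ-(1-\theta)\kappa h^2Y+Z,\quad\|Z\|\le h^2. \tag{14}$$

Suppose $\hat V$ is an EQLF of the DLCS. Define $W(y)=\hat V(\Psi(y),\lambda^-(y),\lambda^+(y))$. By Lemma 1, $0<W(y)<W(\Psi(y))$ for $y\ne0$. On $K$, the argument of $\hat V$ is $(By,0,Hy)$, which is linear in $y$. Thus $W(y)=y^TPy$ on $K$ for a $K$-copositive matrix $P$.

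Move the vectors of Lemma 7(b) into the interior of $K$ by setting

$$y_l=\xi_l+4nh\|\xi_l\|\,w.$$

Then $\|y_l\|\le2\|\xi_l\|$, so $\|By_l-y_l\|\le4nh\|\xi_l\|$. By the choice of $w$, both $y_l$ and $By_l$ lie in $K$. Also $y_l\ne0$, since $K$ is pointed. With $X=\sum_ly_ly_l^T$, the decrease of $W$ gives

$$P\bullet(BXB^T-X)>0. \tag{15}$$

Put $\Delta=X-I$. Since $\sum_l\|\xi_l\|^2\le2n$ and $\eta\le h$,

$$\|\Delta\|\le\eta+12nh\|w\|\sum_l\|\xi_l\|^2\le25n^2\|w\|h.$$

Using $\|B\|\le2$ and (14), we obtain

$$\|B\Delta B^T-\Delta\|\le150n^3\|w\|h^2,\qquad \|BB^T-I+2(1-\theta)\kappa h^2Y\|\le(2+4n^2)h^2.$$

Thus $BXB^T-X=-2(1-\theta)\kappa h^2Y+R$ with $\|R\|\le160n^3\|w\|h^2$. By (12) and the inequality $P\bullet R\le n\|P\|\|R\|$,

$$P\bullet(BXB^T-X)\le h^2\big(160n^4\|w\|-2(1-\theta)\kappa\big)\,P\bullet Y\le0.$$

This contradicts (15). ∎

### 4.4 Consequences for the Cutting Plane Algorithm

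The algorithm of [11, §4] takes a tolerance $\epsilon>0$. It returns a CQLF only if the entries of its matrix lie in $[-1,1]$ and the function decreases by at least $\epsilon$ on every step with $\|(x_k,\lambda_{k+1})\|_1=1$.

**Theorem 3.** *There is a DLCS with short data, $n_x=48m+2$, $n_c=64m+6$ and a P-matrix $F$ that has a CQLF, and for which the following hold.*

*(i) The algorithm cannot return a CQLF unless $\epsilon\le8n^2\eta$.*

*(ii) Every rational CQLF has encoding length $\Omega(2^M)$.*

*Proof.* Put $N=(I-J)^{-1}$ and take

$$A=2N-I,\qquad C=2NH^T,\qquad D=HN,\qquad F=I+HNH^T.$$

The symmetric part of $F$ is positive definite. Substituting $y=N(x_k+H^T\lambda_{k+1})$ shows that the steps are exactly

$$x_k=y-f(y),\qquad\lambda_{k+1}=\max(-Hy,0),\qquad x_{k+1}=y+f(y),\qquad y\in\mathbb R^n.$$

On such a step, $x^TPx$ decreases by $-4y^TPf(y)$. So the DLCS has the same CQLFs as (10).

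Let $P$ be the matrix of one of them. Each number $d_l=-\xi_l^TPJ\xi_l$ is positive. Since $\operatorname{tr}(PJ)=0$,

$$\sum_ld_l=-\operatorname{tr}\big(PJ(\hat X-I)\big)\le n^2\eta\|P\|. \tag{16}$$

Suppose the algorithm returns $P$. Then $\|P\|\le n$ and $4d_l\ge\epsilon\|(I-J)\xi_l\|_1^2\ge\epsilon\|\xi_l\|^2$. As $\sum_l\|\xi_l\|^2\ge n/2$, (16) gives (i).

If $P$ is an integer matrix, then $d_1\ge1$, so (16) gives $\|P\|\ge1/(n^2\eta)$. Clearing the denominators of a rational matrix of encoding length $b$ gives an integer matrix of norm $2^{O(b)}$. This proves (ii). ∎

## 5 A Sufficient Time Step

We now show that the exponent $n^2$ in Theorems 1 and 2 is optimal up to a logarithmic factor.

**Theorem 4.** *There is an absolute constant $c$ with the following property. Let the LCS (1) have rational data of total encoding length $L\ge2$, with $\tilde F$ a P-matrix. Suppose it has a CQLF and put $\nu=n_x^2$, or suppose it has an EQLF in the sense of (4) and put $\nu=(n_x+n_c)^2$. Then for all $\theta\in[0,1]$ and*

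$$0<h\le2^{-L^c(n_x+1)^{c\nu}},$$

*the matrix $F$ is a P-matrix and the DLCS has a Lyapunov function of the same kind.*

*Proof.* The principal minors of $\tilde F$ are at least $2^{-\mathrm{poly}(L)}$. Hence $F$ is a P-matrix for $h\le2^{-\mathrm{poly}(L)}$.

We first bound the size of some Lyapunov function of the LCS. Each complementary basis $\alpha\subseteq\{1,\dots,n_c\}$ is feasible on a polyhedral cone $K_\alpha$ of states. On this cone $\lambda(x)$ is linear, $f(x)=A_\alpha x$, and $W(x)=x^TW_\alpha x$. The symmetric matrix $W_\alpha$ depends linearly on the at most $\nu$ unknown entries of $P$. The cone, $A_\alpha$ and this linear dependence all have encoding length $\mathrm{poly}(L)$. We retain only the full-dimensional cones, which still cover $\mathbb R^{n_x}$.

Condition (4) with $\gamma=1$ is equivalent to

$$W_\alpha-I\quad\text{and}\quad-A_\alpha^TW_\alpha-W_\alpha A_\alpha-I\quad\text{are $K_\alpha$-copositive for every }\alpha. \tag{17}$$

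Indeed, (4) gives these inequalities in the interior of $K_\alpha$, and they extend by continuity. Conversely, for each $x$, one of the cones contains $x+tf(x)$ for all small $t\ge0$, and (17) for that cone gives (4). By scaling $P$, we see that (17) is feasible.

Each $K_\alpha$ is generated by integer vectors of length $\mathrm{poly}(L)$, by Cramer's rule. By Carathéodory's theorem it is a union of at most $2^{\mathrm{poly}(L)}$ simplicial cones with such generators. On each of these, (17) asks for ordinary copositivity of two matrices of order at most $n_x$ that are affine in $P$. By Lemma 3, whether (17) holds depends only on the signs of $2^{\mathrm{poly}(L)}$ integer polynomials in $P$, of degree at most $n_x$ and with coefficients of $\mathrm{poly}(L)$ bits.

Lemma 4 now gives a solution $P$ of (17) and a number

$$1\le\Gamma\le2^{\mathrm{poly}(L)(n_x+1)^{O(\nu)}}$$

that bounds $\|\tilde A\|$, the Lipschitz constant of $f$, and every $\|W_\alpha\|$. In particular,

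$$|W(x)-W(x')|\le2\Gamma\max(\|x\|,\|x'\|)\,\|x-x'\|. \tag{18}$$

Let $h<1/(48\Gamma^3)$, and let $x(t)$ solve $\dot x=f(x)$ with $x(0)=y\ne0$. On $[-h,0]$ we have $\|y\|/2\le\|x(t)\|\le2\|y\|$. Therefore

$$W(x(-h))\ge W(y)+\tfrac h4\|y\|^2,\qquad\|x(-h)-y+hf(y)\|\le\Gamma^2h^2\|y\|.$$

Lemma 1 gives $\|\Psi(y)-x(-h)\|\le3\Gamma^2h^2\|y\|$ and $\|\Psi(y)\|\le2\|y\|$. By (18),

$$W(\Psi(y))\ge W(y)+\big(\tfrac h4-12\Gamma^3h^2\big)\|y\|^2>W(y).$$

So $W$ strictly decreases on every nonzero step of the DLCS. In the CQLF case this finishes the proof. In the EQLF case, take

$$\hat V(x,\lambda)=(Ax+C\lambda,\lambda)^TP(Ax+C\lambda,\lambda).$$

Then $\hat V(x_k,\lambda_{k+1})=W(x_{k+1})$, so $\hat V$ is an EQLF of the DLCS. ∎

In particular, for a fixed number of states, a singly exponentially small step always preserves the existence of a CQLF.

## 6 Conclusions & Future Work

For every fixed $\theta<1$, the transfer of quadratic certificates from a P-matrix LCS to its discretization can require a step with $2^{\Omega(n^2)}$ binary digits. For data of polynomial length, $2^{O(n^2\log n)}$ digits always suffice. The lower bound concerns the certificates only: our discretizations are already stable at singly exponentially small steps. We leave three questions open.

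- Can the factor $\log n$ between the two bounds be removed?
- How small a step can implicit Euler require for an LCS that has an EQLF but no CQLF? Theorem 4 applies to this case, but our examples do not.
- Can an LCS with short data and a CQLF have a discretization that is unstable at a doubly exponentially small step?
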